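# Equalizing Two Functionals with a Hyperplane and Two Power Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ be twice an odd prime power. We show that every convex body of dimension at least five can be cut into $n$ convex parts of equal volume that also agree in two arbitrary continuous functionals, such as surface area and mean width. One hyperplane and a power diagram on each side of it suffice. In dimension at least $6j+5$, a further $2j$ absolutely continuous measures can be equalized as well. To our knowledge, this is the first theorem of its kind, in any dimension, with two nonadditive functionals and a number of parts that is not a prime power. The usual method of equivariant test maps cannot prove it, because the map that this method would have to exclude exists. We show instead that the common values attainable in one half of the body have a distinguished connected component, and that for some hyperplane the components of the two halves meet. For the same $n$, the argument splits a necklace into $n$ shares that are equal for two arbitrary continuous valuations, with at most $4n-5$ cuts.

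**Key Words.** Power diagrams, Convex equipartitions, Borsuk–Ulam theorems, Necklace splitting.

**1. Introduction.** This paper asks which quantities, apart from volume, can be made equal for the regions of a convex partition built from power diagrams.

The *power diagram* of distinct sites $s_1,\dots,s_q$ in Euclidean $d$-space $\mathbb E^d$, with real weights $w_1,\dots,w_q$, gives each point $x$ to a site minimizing $|x-s_i|^2-w_i$. Aurenhammer, Hoffmann, and Aronov [3] showed that the weights can always be chosen so that the regions have prescribed measures. Their theorem leaves the positions of the sites free, and this freedom can be spent on equalizing something else.

Nandakumar and Ramana Rao [12] asked for partitions of a convex polygon into $n$ convex parts of equal area and equal perimeter. Karasev, Hubard, and Aronov [10] and Blagojević and Ziegler [7] proved that, if $n$ is a prime power, moving the sites equalizes the volume and any $d-1$ continuous functionals of the parts. For other $n$ it is natural to subdivide in stages, one prime at a time. This works when all the functionals are measures [10], [14], since the common value reached inside a part is then determined by that part. Akopyan, Avvakumov, and Karasev [1] succeeded in admitting *one* nonadditive functional for every $n$. They also describe their attempt to admit a second one, and explain why their argument does not extend.

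Our main result admits *two* nonadditive functionals when $n$ is twice an odd prime power, that is, for $n=6,10,14,18,22,\dots$, provided $d\ge5$. The required dimension does not grow with $n$. We do not treat other composite $n$, nor the full set of $d-1$ functionals asked for in [6, Conjecture 1.2].

The standard approach would record the functional values of a partition as a point of $(\mathbb R^2)^n$, and then show that every map commuting with relabeling of the parts meets the diagonal. Blagojević and Sadovek [6] showed that this scheme fails for iterated power diagrams and $d-1$ functionals once two different primes occur. Raising the dimension does not help, even with only two functionals. If $n$ is not a prime power, every finite complex with a free action of the symmetric group $\Sigma_n$ has an equivariant map to $(\mathbb R^2)^n$ that misses the diagonal [5]. Applied to the configuration of centroids, this shows that our theorem would be false if the values of a part could depend on the entire partition. Our proof uses the fact that the values in one half do not depend on how the other half is subdivided.

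Following [1], we regard the common values attainable in a half as a set-valued function of that half. For one functional these values lie on a line, and a separation argument is available. For two functionals we need two other ingredients. Section 3 singles out one connected component of the set of common values, in a manner that is stable under perturbation. This step works modulo an odd prime, but its conclusion, connectedness, involves no prime. Section 4 then applies the ordinary Borsuk–Ulam theorem to pairs of connected sets in the plane. The precise result is stated in Section 2, and Section 5 gives applications to clustering and to necklace splitting.

**2. A Partition Theorem.** Let $K\subset\mathbb E^d$ be a *convex body*, that is, a compact convex set with nonempty interior. A *convex partition* of $K$ is a finite family of convex bodies with disjoint interiors and union $K$. A *functional* is a real function on the convex bodies contained in $K$ that is continuous in the Hausdorff metric. All *measures* are finite and absolutely continuous, so they are special functionals. A measure is *positive* if its density is positive almost everywhere in $K$.

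THEOREM 1. *Let $n=2q$, where $q$ is a power of an odd prime, and let $j\ge0$ and $d\ge 6j+5$. Let $K\subset\mathbb E^d$ be a convex body with a positive measure $\mu$, further measures $\mu_1,\dots,\mu_{2j}$, and two functionals $\varphi_1,\varphi_2$. Then $K$ has a convex partition into $n$ parts such that each of*

$$\mu,\ \mu_1,\dots,\mu_{2j},\ \varphi_1,\ \varphi_2$$

*takes the same value on all the parts. The partition is obtained by cutting $K$ with a hyperplane, and each half with a power diagram of $q$ sites.*

Positivity of $\mu$ is needed only for the last sentence. If merely $\mu(K)>0$, apply the theorem to $\mu+\eta\cdot\mathrm{vol}$ and pass to a Hausdorff limit of the parts as $\eta\to0$. Absolute continuity keeps their volumes bounded away from zero, so the limit is a convex partition with the required equalities.

We first parametrize the partitions in question. Let $F(d,q)$ be the space of ordered $q$-tuples $S=(s_1,\dots,s_q)$ of distinct sites in $\mathbb E^d$, on which $\Sigma_q$ acts by relabeling. For a unit vector $u$, let $K(u)$ be the set $\{x\in K:\langle x,u\rangle\ge\lambda(u)\}$ of measure $\mu(K)/2$. Since $\mu$ is positive, $\lambda(u)$ is unique and continuous in $u$. The bodies $K(u)$ and $K(-u)$ partition $K$.

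The next lemma is the continuous partition theorem of [3], together with a known continuity statement; see [6], [10]. We include a short proof.

LEMMA 1. *For all $u$ and all $S\in F(d,q)$, some power diagram of $S$ cuts $K(u)$ into convex bodies $C_1(u,S),\dots,C_q(u,S)$ of equal $\mu$-measure. These bodies are unique, depend continuously on $(u,S)$, and are permuted along with the sites.*

PROOF. Put $c=\mu(K(u))/q$. As in [3, Section 5], consider the concave function

$$G(W)=\int_{K(u)}\min_i\bigl(|x-s_i|^2-w_i\bigr)\,d\mu+c\sum_i w_i .$$

It is unchanged when a constant is added to all weights, and it tends to $-\infty$ at infinity on the hyperplane $\sum w_i=0$. Hence it has a maximum. Its $i$th partial derivative is $c$ minus the measure of the $i$th region, so at a maximum all regions have measure $c$.

Suppose that two weight vectors have this property. Each induced assignment minimizes its own power function pointwise. The weights contribute the same amount to the integral for both assignments, so both have the same total squared distance. Each therefore also minimizes the other's power function almost everywhere. Ties occur only on hyperplanes, so the assignments agree almost everywhere, and the convex regions coincide.

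Now let $(u_\nu,S_\nu)\to(u,S)$, and normalize the weights to have sum zero. They are bounded, because a point $x\in K$ in the $i$th region gives $w_l-w_i\le|x-s_l|^2-|x-s_i|^2$. Along any subsequence on which the weights converge, the limiting regions have measure $c$, by dominated convergence. They are thus the bodies $C_i(u,S)$. As these have interior points and the defining half-spaces converge, the regions converge in the Hausdorff metric. The last assertion follows from uniqueness. □

Theorem 1 will follow from a coincidence theorem that does not refer to partitions. We write $\mathbb S^m$ for the unit sphere in $\mathbb R^{m+1}$.

THEOREM 2. *Let $q$ be a power of an odd prime, let $j\ge0$, and let*

$$\Phi=(\Phi_1,\dots,\Phi_q)\colon\ \mathbb S^{2j+3}\times F(6j+5,q)\to(\mathbb R^2\times\mathbb R^{2j})^q$$

*be continuous and $\Sigma_q$-equivariant in its second argument. Assume that the $\mathbb R^{2j}$-component of $\frac1q\sum_i\Phi_i(u,S)$ is a function $a(u)$ of $u$ alone. Then there exist $u$, $S$, $S'$, and $y$ with*

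$$\Phi(u,S)=\Phi(-u,S')=(y,\dots,y).$$

For $j=0$ the assumption on the average is vacuous.

PROOF OF THEOREM 1. Restrict $u$ to a linear subspace of dimension $2j+4$, and the sites to one of dimension $6j+5$. Let $\Phi_i(u,S)$ be the vector of values of $\varphi_1,\varphi_2,\mu_1,\dots,\mu_{2j}$ on $C_i(u,S)$. By Lemma 1, $\Phi$ is continuous and equivariant. The average of $\mu_l$ over the $q$ regions is $\mu_l(K(u))/q$, so Theorem 2 applies. The bodies $C_i(u,S)$ and $C_i(-u,S')$ form the required partition. □

The next two sections prove Theorem 2.

**3. A Distinguished Component.** Throughout this section, $q=p^k$ with $p$ an odd prime and $k\ge1$. We put

$$r=2j+2,\qquad \ell=3r-1=6j+5,\qquad N=r(q-1).$$

Homology and cohomology have coefficients in $\mathbb F_p$ unless stated otherwise.

Let $B(d,m)=F(d,m)/\Sigma_m$. The union $B(\infty,m)$ of these spaces over all $d$ is a classifying space for $\Sigma_m$. The representation

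$$\Bigl\{(y_1,\dots,y_q)\in(\mathbb R^r)^q:\ \sum y_i=0\Bigr\}$$

defines a vector bundle $\xi$ of rank $N$ over $B(\infty,q)$, and hence over each $B(d,q)$. As $r$ is even, $\xi$ has a complex structure and is oriented. Let $e$ denote its Euler class modulo $p$.

We use two results of Blagojević and Ziegler [7, Sections 3 and 4].

(C1) $F(d,q)$ has an equivariant deformation retract that is a finite cell complex of dimension $(d-1)(q-1)$. The group $\Sigma_q$ permutes its cells freely, and the top cells form a single orbit.

(C2) The integral Euler class of $\xi$ generates $H^N(B(r+1,q);\mathbb Z)\cong\mathbb Z/p$. Since $N$ is the top dimension, $e$ is nonzero in $H^N(B(r+1,q))$.

We also use the Dyer–Lashof operations. These are linear maps

$$Q^b\colon H_t(B(\infty,m))\to H_{t+2b(p-1)}(B(\infty,pm)),\qquad b\ge0 .$$

Let $[1]$ be the class of a point in $H_0(B(\infty,1))$. For $\mathbf b=(b_1,\dots,b_k)$, put $|\mathbf b|=\sum b_i$ and

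$$Q^{\mathbf b}=Q^{b_1}\cdots Q^{b_k}[1]\in H_{2(p-1)|\mathbf b|}(B(\infty,q)).$$

The sequence $\mathbf b$ is *admissible* if $b_i\le pb_{i+1}$ for all $i<k$. The following facts are contained in [8, Part I, Sections 1–5, and Part III, Sections 1–3].

(H1) If $x$ has degree $t>2b$, then $Q^bx=0$. If the diagonal map sends $x$ to $\sum x'\otimes x''$, then it sends $Q^bx$ to $\sum_{b'+b''=b}\sum Q^{b'}x'\otimes Q^{b''}x''$.

(H2) By the Adem relations, every $Q^{\mathbf b}$ is a linear combination of classes $Q^{\mathbf b'}$ with $\mathbf b'$ admissible and $|\mathbf b'|=|\mathbf b|$. For $b>0$ and $\mathbf b=(p^{k-1}b,\dots,pb,b)$, the class $Q^{\mathbf b}$ is nonzero.

(H3) For odd $d$, the map $H_*(B(d,m))\to H_*(B(\infty,m))$ is injective. If a class $x$ of degree $t$ comes from $B(d,m)$ and $2b-t\le d-1$, then $Q^bx$ comes from $B(d,pm)$.

Let $M\subset F(\ell,q)$ be the compact retract given by (C1), and put $B=M/\Sigma_q$. The next lemma is our only use of (C2) and (H1)–(H3).

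LEMMA 2. *There are a field $\Bbbk\supset\mathbb F_p$ and an additive map $\omega\colon H^N(B)\to\Bbbk$ such that $\omega(e)=1$, and such that $\omega(c)\,\omega(c')=0$ whenever $c\smile c'=0$.*

PROOF. Since $\ell$ is odd, (H3) lets us regard $H_*(B)$ as a subspace of $H_*(B(\infty,q))$. Put $J=N/(2(p-1))$, which is an integer. We claim that

$$Q^{\mathbf b}\in H_*(B)\qquad\text{whenever } |\mathbf b|\le 2J. \tag{1}$$

By (H2), we may assume that $\mathbf b$ is admissible and $Q^{\mathbf b}\neq0$. When $Q^{b_i}$ is applied in forming $Q^{\mathbf b}$, the number $2b-t$ in (H3) equals

$$\iota_i=2b_i-2(p-1)(b_{i+1}+\dots+b_k).$$

We have $\iota_i-\iota_{i+1}=2(b_i-pb_{i+1})\le0$, so $\iota_i\le\iota_k=2b_k$ for all $i$. By (H1), all $\iota_i$ are nonnegative. This says that $b_i+\dots+b_k\ge p(b_{i+1}+\dots+b_k)$, and hence $|\mathbf b|\ge p^{k-1}b_k$. Therefore

$$2b_k\le\frac{4J}{p^{k-1}}=\frac{2r(q-1)}{(p-1)p^{k-1}}<\frac{2rp}{p-1}\le3r .$$

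Both $2b_k$ and $3r$ are even, so $2b_k\le3r-2=\ell-1$. Repeated use of (H3) proves (1).

Let $\Bbbk=\mathbb F_p(z_1,\dots,z_k)$ be a field of rational functions. For $0\le\nu\le2J$, define

$$x_\nu=\sum_{|\mathbf b|=\nu}z_1^{b_1}\cdots z_k^{b_k}\,Q^{\mathbf b}\ \in H_{2(p-1)\nu}(B;\Bbbk).$$

By (H1), the diagonal map sends $x_{2J}$ to $\sum_\nu x_\nu\otimes x_{2J-\nu}$. This identity holds in $B(\infty,q)$, and so, by injectivity, in $B$. For $c,c'\in H^N(B)$, only the term $\nu=J$ contributes to the evaluation of the cup product. Thus

$$\langle c\smile c',x_{2J}\rangle=\langle c,x_J\rangle\,\langle c',x_J\rangle. \tag{2}$$

It remains to show that $\langle e,x_J\rangle\ne0$. Take $\mathbf b=\frac r2(p^{k-1},\dots,p,1)$. Then $|\mathbf b|=J$ and all $\iota_i$ equal $r$. By (H2) and (H3), $Q^{\mathbf b}$ comes from a nonzero class in $H_N(B(r+1,q))$. This space has dimension at most one by (C1), so (C2) gives $\langle e,Q^{\mathbf b}\rangle\neq0$. The polynomial $\langle e,x_J\rangle$ thus has a nonzero coefficient. By (2), the map $\omega(c)=\langle c,x_J\rangle/\langle e,x_J\rangle$ is as required. □

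Next we recall how the Euler class is distributed over the zeros of a section. Let $\sigma$ be a continuous section of $\xi$ over $B$, with zero set $Z$. Let $Z_1$ be a *clopen* (relatively closed and open) subset of $Z$, and choose an open set $O\subset B$ with $O\cap Z=Z_1$. Pulling back the Thom class by $\sigma$ gives an element of

$$H^N(O,O\setminus Z_1)\cong H^N(B,B\setminus Z_1).$$

By excision it does not depend on $O$. Denote its image in $H^N(B)$ by $e(\sigma,Z_1)$. This class is additive in $Z_1$, and $e(\sigma,Z)=e$.

OBSERVATION 1. (a) *If $Z_1$ and $Z_2$ are disjoint clopen subsets of $Z$, then $e(\sigma,Z_1)\smile e(\sigma,Z_2)=0$.*

(b) *Let $O$ be open, with no zero of $\sigma$ on its boundary. If $\sigma'$ is sufficiently close to $\sigma$ and has zero set $Z'$, then $e(\sigma',Z'\cap O)=e(\sigma,Z\cap O)$.*

PROOF. The product in (a) comes from $H^{2N}(B,(B\setminus Z_1)\cup(B\setminus Z_2))=H^{2N}(B,B)=0$. In (b), the linear homotopy from $\sigma$ to $\sigma'$ has no zeros near the boundary of $O$. Its zeros in $O$ therefore lie in one compact set $L\subset O$, and the two pullbacks of the Thom class agree in $H^N(O,O\setminus L)$. □

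For a continuous equivariant map $\Psi\colon M\to(\mathbb R^r)^q$, define the set of *common values*

$$Y(\Psi)=\{y\in\mathbb R^r:\ \Psi(S)=(y,\dots,y)\text{ for some }S\in M\}.$$

LEMMA 3. *The set $Y(\Psi)$ is compact and nonempty. One can choose a connected component $\Gamma(\Psi)$ of it, for every $\Psi$, with the following property. If $U$ is an open set containing $\Gamma(\Psi)$, then $\Gamma(\Psi')\subset U$ for all $\Psi'$ sufficiently close to $\Psi$ in the uniform norm.*

PROOF. The average of the $q$ coordinates of $\Psi$ defines a continuous map $f\colon B\to\mathbb R^r$. Subtracting this average from each coordinate gives a section $\sigma$ of $\xi$. If $Z$ is its zero set, then $Y=Y(\Psi)$ is the compact set $f(Z)$.

Define the *charge* of a clopen subset $A\subset Y$ to be $\omega\bigl(e(\sigma,Z\cap f^{-1}(A))\bigr)$. The empty set has charge $0$, and $Y$ has charge $1$. Consider any partition of $Y$ into finitely many clopen sets. Their charges sum to $1$, and the product of any two of them vanishes by Observation 1(a) and Lemma 2. So exactly one set has charge $1$, and the others have charge $0$.

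Call a clopen set *charged* if its charge is $1$. Applying the last statement to the partition generated by two charged sets shows that their intersection is charged. By compactness, the intersection $\Gamma(\Psi)$ of all charged sets is nonempty.

Let $y\in\Gamma(\Psi)$. Every clopen set containing $y$ is charged, since otherwise its complement would be. Thus $\Gamma(\Psi)$ is the intersection of all clopen sets containing $y$. In a compact Hausdorff space, this intersection is the connected component of $y$.

Now let $U\supset\Gamma(\Psi)$ be open. By compactness, $U$ contains a charged set $A$. Write $A_\delta$ for the open $\delta$-neighborhood of $A$. Choose $\delta>0$ so that $A_{2\delta}$ lies in $U$ and is disjoint from $(Y\setminus A)_{2\delta}$. The disjoint open sets

$$O_1=f^{-1}(A_\delta),\qquad O_2=f^{-1}\bigl((Y\setminus A)_\delta\bigr)$$

cover $Z$. Let $f'$, $\sigma'$, $Z'$ belong to a map $\Psi'$ close to $\Psi$. Then $Z'\subset O_1\cup O_2$ and $|f'-f|<\delta$. Hence $A'=Y(\Psi')\cap A_{2\delta}$ is clopen in $Y(\Psi')$, and its preimage in $Z'$ is exactly $Z'\cap O_1$. By Observation 1(b), $A'$ is charged. It follows that $\Gamma(\Psi')\subset A'\subset U$. □

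**4. Antipodal Continua in the Plane.** A *continuum* is a nonempty compact connected set. A family of continua $\Gamma(u)$ is *upper semicontinuous* if every open set containing $\Gamma(u)$ also contains $\Gamma(u')$ for all $u'$ near $u$.

The continua supplied by Lemma 3 may have holes, so the usual Borsuk–Ulam theorem for acyclic-valued maps does not apply to them. In the plane, one additional dimension of the sphere makes up for this. The device of distinguishing bounded from unbounded complementary components is familiar from the fixed point theory of set-valued maps [9]. The lemma is also close in spirit to the results of Lovász and Schrijver [11] on antipodal faces of polytopes. We give a direct proof.

LEMMA 4. *Let $X=-X$ be a closed subset of a sphere, and let $\Gamma(u)$, $u\in X$, be an upper semicontinuous family of continua in $\mathbb R^2$. If $\Gamma(u)\cap\Gamma(-u)=\emptyset$ for all $u\in X$, then there is a continuous odd map $h\colon X\to\mathbb R^3\setminus\{0\}$.*

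PROOF. Identify $\mathbb R^2$ with $\mathbb C$. Being connected, $\Gamma(u)$ lies in a single component of the complement of $\Gamma(-u)$. Let $X_+$ be the set of those $u$ for which this component is bounded. Put $X_-=-X_+$ and $X_0=X\setminus(X_+\cup X_-)$.

If $u\in X_+$, an outward ray from a point of maximum modulus in $\Gamma(u)$ must meet $\Gamma(-u)$. So the maximum modulus is strictly larger on $\Gamma(-u)$ than on $\Gamma(u)$. Hence $X_+$ and $X_-$ are disjoint.

If $u\notin X_+$, there is a polygonal path $P$, ending in a ray, that starts at a point $v_0\in\Gamma(u)$ and avoids $\Gamma(-u)$. For small $\delta$, the connected open sets $U=\Gamma(u)_\delta$ and $V=\Gamma(-u)_\delta$ satisfy

$$V\cap(U\cup P)=\emptyset .$$

For $u'$ near $u$ we have $\Gamma(u')\subset U$ and $\Gamma(-u')\subset V$. Since $U\cup P$ is connected and unbounded, $u'\notin X_+$. Thus $X_+$ and $X_-$ are closed.

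We next construct a continuous odd map $g$ from $X_0$ to the unit circle. For $u\in X_0$ there is also a path $P'$ from a point $w_0\in\Gamma(-u)$ to infinity, and we may choose $\delta$ so that $U\cap P'=\emptyset$ as well. Every loop in $U$ then has winding number zero about $w_0$, and every loop in $V$ has winding number zero about $v_0$. Such loops generate the fundamental group of $U\times V$. Therefore $v-w$ has a continuous argument $\Theta(v,w)$ on $U\times V$.

For $u\in X_0$, let $\mathcal L(u)$ be the set of continuous real functions $\theta$ on $\Gamma(u)\times\Gamma(-u)$ that satisfy

$$v-w=\pm|v-w|\exp\bigl(i\theta(v,w)\bigr).$$

We have just seen that $\mathcal L(u)$ is nonempty. Because the domain is connected, the sign is a constant, which we denote by $\operatorname{sg}\theta$. For the same reason, any two members of $\mathcal L(u)$ differ by a constant in $\pi\mathbb Z$. Adding $\pi$ to $\theta$ reverses its sign. Exchanging the variables, $\theta^*(w,v)=\theta(v,w)$, gives a bijection $\mathcal L(u)\to\mathcal L(-u)$ that preserves differences and reverses signs.

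Cover $X_0$ by relatively open sets $D_\alpha$ with $D_\alpha\cap-D_\alpha=\emptyset$, each small enough that a single function $\Theta_\alpha$ as above is defined on $\Gamma(u)\times\Gamma(-u)$ for all $u\in D_\alpha$. For $u\in D_\alpha$, let $\theta_\alpha(u)\in\mathcal L(u)$ be the restriction of $\Theta_\alpha$, and put $\theta_\alpha(-u)=\theta_\alpha(u)^*$.

The sign of $\theta_\alpha(u)$ is locally constant in $u$. So is the number $\theta_\alpha(u)-\theta_\beta(u)$, wherever it is defined. Indeed, this difference is the restriction of a continuous function with values in $\pi\mathbb Z$ on an open subset of $\mathbb C^2$. That function is constant on a neighborhood of the continuum $\Gamma(u)\times\Gamma(-u)$, and upper semicontinuity applies.

Take a locally finite partition of unity $\{\psi_\alpha\}$ on $X_0$ that consists of even functions and is subordinate to the sets $D_\alpha\cup-D_\alpha$. For any $\theta\in\mathcal L(u)$, put

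$$g(u)=\operatorname{sg}\theta\cdot\exp\Bigl(i\sum_\alpha\psi_\alpha(u)\bigl(\theta-\theta_\alpha(u)\bigr)\Bigr).$$

Replacing $\theta$ by $\theta+\pi$ negates both factors, so $g(u)$ does not depend on $\theta$. Choosing $\theta=\theta_\beta(u)$ locally shows that $g$ is continuous. Choosing $\theta^*$ at $-u$ shows that $g(-u)=-g(u)$.

If $X_+$ is empty, take $h=(g,0)$. Otherwise, define

$$h(u)=\bigl(\operatorname{dist}(u,X_+\cup X_-)\,g(u),\ \ \operatorname{dist}(u,X_-)-\operatorname{dist}(u,X_+)\bigr)\in\mathbb C\times\mathbb R,$$

where the first entry is understood to be $0$ outside $X_0$. This map is continuous and odd. Its first entry is nonzero on $X_0$, and its second is nonzero on $X_+\cup X_-$. □

PROOF OF THEOREM 2. Let $\Psi_u$ be the restriction of $\Phi(u,\cdot)$ to $M$. Since $M$ is compact, $\Psi_u$ depends continuously on $u$ in the uniform norm. A common value of $\Psi_u$ equals the average of the $q$ coordinates, so its $\mathbb R^{2j}$-component is $a(u)$. The component chosen in Lemma 3 therefore has the form

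$$\Gamma(\Psi_u)=\Gamma(u)\times\{a(u)\},$$

where $\Gamma(u)$ is an upper semicontinuous family of continua in the plane.

Let $X=\{u\in\mathbb S^{2j+3}:a(u)=a(-u)\}$, and suppose that $\Gamma(u)\cap\Gamma(-u)=\emptyset$ for all $u\in X$. Extend the map $h$ of Lemma 4 continuously to a map $\mathbb S^{2j+3}\to\mathbb R^3$. Replace the extension by its odd part, which does not change it on $X$. Then

$$u\mapsto\bigl(h(u),\ a(u)-a(-u)\bigr)$$

is a continuous odd map $\mathbb S^{2j+3}\to\mathbb R^{2j+3}$ without zeros. This contradicts the Borsuk–Ulam theorem. Hence, for some $u\in X$, the sets $\Gamma(\Psi_u)$ and $\Gamma(\Psi_{-u})$ share a point $y$. This point is a common value of both $\Psi_u$ and $\Psi_{-u}$. □

**5. Some Applications.** Surface area and mean width are continuous in the Hausdorff metric. Theorem 1 with $j=0$ thus gives the following.

COROLLARY 1. *If $d\ge5$ and $n$ is twice an odd prime power, then every convex body in $\mathbb E^d$ has a convex partition into $n$ parts of equal volume, equal surface area, and equal mean width.*

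In the language of clustering, Theorem 1 splits a distribution by a hyperplane and applies a constrained least-squares assignment to each half. The centroid of a cluster, its variance about the centroid, and its diameter are all continuous, and none of them is additive.

COROLLARY 2. *Let $d\ge5$, let $n$ be twice an odd prime power, and let $\mu$ be a positive measure on a convex body $K\subset\mathbb E^d$.*

(a) *$K$ has a convex partition into $n$ clusters of equal measure, equal variance, and equal diameter.*

(b) *For every continuous map $K\to\mathbb R^2$, there is a convex partition of $K$ into $n$ clusters of equal measure whose centroids lie in a single fiber of the map.*

Part (b) extends the case of planar targets in [10, Theorem 1.6], a theorem of Gromov–Borsuk–Ulam type, from prime powers to these $n$, in dimension at least five.

Our last application is one-dimensional. Alon's necklace theorem [2] divides an interval into $n$ shares that are equal for $m$ measures, using $m(n-1)$ cuts. Call a real function on the finite unions of subintervals of $[0,1]$ a *valuation* if it is continuous with respect to the length of the symmetric difference. No additivity or monotonicity is assumed. For prime $n$, the topological proof of the necklace theorem applies to valuations; see also [13] for $n=2$. For general $n$, the case of one valuation was settled in [4]. We know of no earlier bound on the number of cuts for two valuations and an $n$ that is not a prime power.

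THEOREM 3. *Let $n$ be twice an odd prime power, and let two valuations on $[0,1]$ be given. Then $[0,1]$ can be cut at no more than $4n-5$ points, and the intervals distributed into $n$ shares (empty shares being allowed), so that each valuation takes the same value on all shares.*

PROOF. Let $n=2q$ and $m=4(q-1)$. For $u\in\mathbb S^3$, cut $[0,1]$ into consecutive intervals of lengths $u_1^2,\dots,u_4^2$, and let $I(u)$ be the union of those with $u_i>0$. Up to endpoints, $I(u)$ and $I(-u)$ partition $[0,1]$.

Let $T$ be the join of $m+1$ copies of the discrete set $\{1,\dots,q\}$. A point of $T$ specifies the lengths of $m+1$ consecutive intervals, and a label for each interval of positive length. It thus describes a division of $[0,1]$ into $q$ shares by at most $m$ cuts, and the shares vary continuously. The space $T$ is $(m-1)$-connected. By (C1), $F(5,q)$ retracts equivariantly onto a free $\Sigma_q$-complex of dimension $m$. Extending over one orbit of cells at a time, we obtain an equivariant map $F(5,q)\to T$. Denote the resulting shares by $A_1(S),\dots,A_q(S)$.

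Let $\Phi_i(u,S)$ be the pair of valuations of $I(u)\cap A_i(S)$, and apply Theorem 2 with $j=0$. The $n$ sets $I(u)\cap A_i(S)$ and $I(-u)\cap A_i(S')$ then have the same values. They require at most $3+2m=4n-5$ cuts. □

**6. Concluding Remarks.** Each restriction in Theorem 1 has a definite source in the proof. Dimension five is needed because Lemma 2 evaluates the product of two local Euler classes, so our argument says nothing about $d=3$ or $d=4$.

The restrictions to two functionals and to two halves come from Lemma 4, which has no analogue in $\mathbb R^3$. To see this, embed the graph of a fine triangulation of a sphere of any dimension in $\mathbb R^3$. Let $\Gamma(u)$ be the image of the edges of all simplices containing $u$. This family of continua is upper semicontinuous, and $\Gamma(u)$ never meets $\Gamma(-u)$. Drawing the graph in the plane without triple points likewise rules out an analogue for three continua. These examples limit the method and are not themselves counterexamples to a partition statement.

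Several questions remain for $n$ twice an odd prime power. Does Theorem 1 hold for $d=4$ and $j=0$? Can the hyperplane and the two diagrams be replaced by a single power diagram of $n$ sites? What is the least number of cuts in Theorem 3?
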